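\documentclass[review,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newdefinition{rmk}{Remark}
\newenvironment{proofof}[1]{\par\medskip\noindent\textsc{Proof of #1.}\ }{\hfill$\square$\par\medskip}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\defi}{\triangleq}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nn}{\nonumber}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vA}{\mathbf{A}}\newcommand{\vB}{\mathbf{B}}\newcommand{\vC}{\mathbf{C}}
\newcommand{\vD}{\mathbf{D}}\newcommand{\vE}{\mathbf{E}}\newcommand{\vF}{\mathbf{F}}
\newcommand{\vG}{\mathbf{G}}\newcommand{\vH}{\mathbf{H}}\newcommand{\vI}{\mathbf{I}}
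\newcommand{\vK}{\mathbf{K}}\newcommand{\vM}{\mathbf{M}}\newcommand{\vN}{\mathbf{N}}
\newcommand{\vP}{\mathbf{P}}\newcommand{\vS}{\mathbf{S}}\newcommand{\vT}{\mathbf{T}}
\newcommand{\vU}{\mathbf{U}}\newcommand{\vV}{\mathbf{V}}\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vk}{\mathbf{k}}\newcommand{\vq}{\mathbf{q}}\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\vo}{\mathbf{0}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\dH}{\Delta\mathbf{H}}
\newcommand{\dy}{\Delta\mathbf{y}}
\newcommand{\tH}{\tilde{\mathbf{H}}}
\newcommand{\ty}{\tilde{\mathbf{y}}}

\begin{document}

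\begin{frontmatter}

\title{Exact Minimax Regret Least Squares Methods Under Bounded Data Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider least squares (LS) estimation when the data matrix is known up to a perturbation of bounded spectral norm and the output vector up to a perturbation of bounded Euclidean norm. The regret of an estimate is the excess of its squared residual over that of the LS solution for the true data. Vanli, Donmez and Kozat posed the problem of minimizing the worst-case regret for complex data, and reduced a first order approximation of it to semi-definite programming (SDP). We prove that the problem itself, with no approximation, is an SDP problem. The result holds for uncertainty bounds of any size and needs no rank assumption. For $n$ unknowns, its matrix inequalities have order at most $n+2$, whatever the number of observations. For real data the same program is optimal within a factor of two. We further show that the real and the regularized problems can be solved to any accuracy in polynomial time, whereas computing the minimax regret under structured perturbations is NP-hard. Examples solved in closed form show what is lost by the first order approximation.
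\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper concerns the estimation of a deterministic vector from a linear model in which neither the data matrix nor the output vector is known exactly. The estimator receives a nominal value and an error bound for each. The classical robust least squares (LS) method minimizes the largest residual that is consistent with this information \cite{Ghaoui97,Chandra98}. Part of that residual may be unavoidable even for an estimator that knows the true data. The regret criterion subtracts this part, and charges an estimate only for its excess over the best residual in hindsight.

Vanli, Donmez and Kozat \cite{Vanli}, continuing \cite{Kalantarova}, formulated the minimization of the worst-case regret under a spectral norm bound on the matrix perturbation and a separate bound on the output perturbation. The difficulty is that the best residual in hindsight is neither convex nor concave in the data matrix. They replace it by its first order Taylor polynomial, and their main result \cite[Theorem 1]{Vanli} is a semi-definite programming (SDP) form of the resulting surrogate problem for complex data. However, the discarded remainder is of second order in the perturbation, and so is the regret of the nominal LS estimate. The surrogate therefore need not approximate the regret in relative terms, however small the perturbations are, and its value is not an upper bound on the regret.

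Exact regret minimization has been achieved in other models. The estimators of \cite{EldarMerhav,EldarBN} are linear and are judged by mean-square error under statistical assumptions. Regret over Wasserstein balls is studied for general losses in \cite{Fiechtner}. The closest result that we know is due to Nietert and Kuhn \cite{Nietert}, who give an exact convex reformulation of minimax regret linear regression, with real and possibly multivariate outputs, over a 2-Wasserstein ball. In matrix terms, their uncertainty set is a single Frobenius norm ball for the matrix and the output together, and their formula rests on a Lagrange multiplier for this one scalar constraint. A spectral norm bound is a matrix inequality and is not covered by their theorem. The two norms give the same worst-case residual but different worst-case regrets, even in the limit of small perturbations (Section \ref{sec:examples}). For the spectral norm, first order sensitivity estimates for the LS residual are available \cite{Grcar}, but to our knowledge the problem posed in \cite{Vanli} has not been solved.

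Our contributions are the following. {\em i)} We reduce the supremum of the regret over all perturbations to a maximum over one unit vector. {\em ii)} From this formula we derive our main result, Theorem \ref{thm1}: the unapproximated problem of \cite{Vanli} is an SDP problem whose size does not depend on the number of observations. {\em iii)} We deduce a dual certificate of optimality, and show that the optimal estimates do not depend on the output uncertainty and obey a second order filter equation. {\em iv)} We show that the real and the regularized problems are solvable in polynomial time, although we do not obtain exact SDP forms for them. {\em v)} We prove that computing the minimax regret of the structured problem is NP-hard, in contrast with its linearization \cite[Theorem 3]{Vanli}.

Section \ref{sec:system} states the problem. Sections \ref{sec:urls}, \ref{sec:reg} and \ref{sec:str} treat the unstructured, regularized and structured cases in turn. Section \ref{sec:examples} contains the examples and Section \ref{sec:conc} closes the paper. Theorem \ref{thm1} and its corollaries are proved in the appendices.

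\section{System Overview}\label{sec:system}
\subsection{Notation}
The field $\F$ is $\RR$ or $\C$. Bold lowercase and uppercase letters denote column vectors and matrices over $\F$. We write $\vH^T$, $\vH^H$ and $\vH^+$ for the transpose, conjugate transpose and pseudo-inverse, and $\tr$ for the trace. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_F$ is the Frobenius norm. For Hermitian matrices, $\vX\geq\vY$ (respectively $\vX>\vY$) means that $\vX-\vY$ is positive semi-definite (respectively definite).

\subsection{Problem Description}
We are given $\vH\in\F^{m\times n}$, $\vy\in\F^m$ and bounds $\delta_H,\delta_Y\geq0$. The true data are $\tH=\vH+\dH$ and $\ty=\vy+\dy$. A perturbation over $\F$ is {\em admissible} if $\norm{\dH}\leq\delta_H$ and $\norm{\dy}\leq\delta_Y$. The regret of $\vx\in\F^n$ is
\begin{equation}\label{eq:regret}
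\R(\vx;\dH,\dy)\defi\|\ty-\tH\vx\|^2-\min_{\vw\in\F^n}\|\ty-\tH\vw\|^2=\|\tH\tH^+(\ty-\tH\vx)\|^2,
\end{equation}
where the second equality is the Pythagorean theorem, since $\tH\tH^+$ is the orthogonal projection onto the range of $\tH$. The problem is
\begin{equation}\label{eq:problem}
\min_{\vx\in\F^n}W(\vx),\qquad W(\vx)\defi\sup_{\norm{\dH}\leq\delta_H,\ \norm{\dy}\leq\delta_Y}\R(\vx;\dH,\dy).
\end{equation}
We write a supremum because the regret can be discontinuous where $\tH$ loses rank. The function $W$ is finite and convex, being a supremum of convex functions, but evaluating it is a non-concave maximization problem.

For comparison, let $\vx_0\defi\vH^+\vy$ and $\vr_0\defi\vy-\vH\vx_0$. The surrogate used in \cite{Vanli} in place of \eqref{eq:regret} is
\begin{equation}\label{eq:lin}
\R_{\rm lin}(\vx;\dH,\dy)=\|\ty-\tH\vx\|^2-\norm{\vr_0}^2-2\re\left\{\vr_0^H(\dy-\dH\vx_0)\right\}.
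\end{equation}

Two cases of \eqref{eq:problem} are elementary. If $\delta_H=0$, then $W(\vx)$ is an even convex function of $\vx-\vx_0$, so $\vx_0$ is optimal. If $\delta_H>0$ and $m\leq n$, then the matrices $\tH$ of rank $m$ are dense among the admissible ones, and for them the regret equals the squared residual. Hence $W(\vx)=(\norm{\vy-\vH\vx}+\delta_H\norm{\vx}+\delta_Y)^2$, which is the cost minimized in \cite{Chandra98}. From now on we assume $m>n\geq1$ and $\delta_H>0$.

\section{Exact Unstructured Robust Least Squares Estimation}\label{sec:urls}
We first compress the data. A QR factorization gives
\begin{equation}\label{eq:qr}
[\vH\;\;\vy]=\vU[\vA\;\;\vb],\qquad \vU^H\vU=\vI,
\end{equation}
with $\vU\in\F^{m\times(n+1)}$, $\vA\in\F^{(n+1)\times n}$ and $\vb\in\F^{n+1}$. Throughout, $\vr\defi\vb-\vA\vx$, and $\ve_0$ is a unit vector with $\vA^H\ve_0=\vo$, which exists because $\vA$ has more rows than columns. The set
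\[
\cE\defi\left\{\ve\in\F^{n+1}:\ \norm{\ve}=1,\ \|\vA^H\ve\|\leq\delta_H\right\}
\]
is compact and contains $\ve_0$.

The next lemma removes the pseudo-inverse from the problem by classifying the perturbations according to a left null vector of $\tH$. Such a classification is familiar from the backward error analysis of LS problems \cite{Walden}, and a related maximization over projections is used for the Frobenius ball in \cite{Nietert}.

\begin{lem}\label{lem1}
For $\F\in\{\RR,\C\}$ and every $\vx\in\F^n$,
\begin{equation}\label{eq:formula}
\sqrt{W(\vx)}=\delta_Y+\max_{\ve\in\cE}\left\{\sqrt{\norm{\vr}^2-|\ve^H\vr|^2}+\sqrt{\delta_H^2\norm{\vx}^2-|\ve^H\vA\vx|^2}\right\}.
\end{equation}
\end{lem}

\begin{proofof}{Lemma \ref{lem1}}
Fix an admissible perturbation. The $n\times(n+1)$ matrix $\tH^H\vU$ has a unit null vector $\ve$. With $\vq\defi\vU\ve$ we have $\dH^H\vq=-\vH^H\vq=-\vA^H\ve$, so $\ve\in\cE$. The range of $\tH$ lies in the range of the projection $\vP\defi\vI-\vq\vq^H$. Since $\ty-\tH\vx=\vU\vr-\dH\vx+\dy$, equation \eqref{eq:regret} gives
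\begin{equation}\label{eq:triangle}
\sqrt{\R(\vx;\dH,\dy)}\leq\norm{\vP\vU\vr}+\norm{\vP\dH\vx}+\delta_Y.
\end{equation}
Here $\norm{\vP\vU\vr}^2=\norm{\vr}^2-|\ve^H\vr|^2$ and
\[
\norm{\vP\dH\vx}^2=\norm{\dH\vx}^2-|\vq^H\dH\vx|^2\leq\delta_H^2\norm{\vx}^2-|\ve^H\vA\vx|^2.
\]
This proves ``$\leq$'' in \eqref{eq:formula}.

For the reverse inequality, take $\ve\in\cE$, put $\vg\defi\vA^H\ve$, and suppose first that $\norm{\vg}<\delta_H$. Complete $\ve$ to a unitary matrix $[\ve\;\;\vV]$ and let $\vM\defi(\delta_H^2\vI-\vg\vg^H)^{1/2}>0$. The two square roots in \eqref{eq:formula} are $\|\vV^H\vr\|$ and $\norm{\vM\vx}$. Choose a unit vector $\vv\in\F^n$ with $\vV^H\vr=\|\vV^H\vr\|\vv$, and a unitary $\vC\in\F^{n\times n}$ with $\vC\vM\vx=\norm{\vM\vx}\vv$. For $0\leq t\leq1$ set
\begin{equation}\label{eq:worst}
\dH=-\vU(\ve\vg^H+t\vV\vC\vM),\qquad\dy=\delta_Y\vU\vV\vv.
\end{equation}
This perturbation is admissible, because $\dH^H\dH=\vg\vg^H+t^2\vM^2\leq\delta_H^2\vI$. From $\vA=\ve\vg^H+\vV\vV^H\vA$ we get
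\[
\tH=\vU\vV(\vV^H\vA-t\vC\vM).
\]
As $\vC\vM$ is invertible, the last factor is invertible for all but finitely many $t$. For such $t$, the orthonormal columns of $\vU\vV$ span the range of $\tH$, and therefore
\[
\sqrt{\R(\vx;\dH,\dy)}=\|\vV^H\vr+t\vC\vM\vx+\delta_Y\vv\|=\|\vV^H\vr\|+t\norm{\vM\vx}+\delta_Y.
\]
Letting $t\to1$ gives the required lower bound for this $\ve$.

If $\norm{\vg}=\delta_H$, choose the sign of $\ve_0$ so that $\re\{\ve^H\ve_0\}\geq0$. For $s>0$ we have $\norm{\ve+s\ve_0}>1$, so the unit vector $\ve_s\defi(\ve+s\ve_0)/\norm{\ve+s\ve_0}$ satisfies $\|\vA^H\ve_s\|<\delta_H$. Apply the previous case to $\ve_s$ and let $s\to0$.
\end{proofof}

\begin{rmk}
The lower bound uses only matrices $\tH$ of full rank, so $W$ is unchanged if full rank is imposed, as it is in \cite{Vanli}. If $\delta_H$ is less than the $n$th singular value of $\vH$, then every admissible $\tH$ has full rank. In that case \eqref{eq:worst}, with $t=1$ and a maximizing $\ve$, is a worst-case perturbation.
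\end{rmk}

The maximization in \eqref{eq:formula} is still non-concave. We relax $\ve\ve^H$ to a matrix in the compact convex set
\[
\cD\defi\left\{\vE\geq0:\ \tr(\vE)=1,\ \tr(\vA^H\vE\vA)\leq\delta_H^2\right\},
\]
and define $\Phi(\vx,\vE)\defi\sqrt{f_1}+\sqrt{f_2}$, where
\begin{equation}\label{eq:f}
f_1\defi\vr^H(\vI-\vE)\vr,\qquad f_2\defi\vx^H(\delta_H^2\vI-\vA^H\vE\vA)\vx.
\end{equation}
The trace conditions make both matrices in parentheses positive semi-definite. Thus $\Phi$ is convex in $\vx$ and concave in $\vE$. Our main theorem states that over $\C$ this relaxation loses nothing, and that its dual is jointly linear in $\vx$ and the multipliers.

\begin{thm}\label{thm1}
Let $\F=\C$, $m>n$, $\delta_H>0$ and $\delta_Y\geq0$. Let $\vH\in\C^{m\times n}$ and $\vy\in\C^m$ be arbitrary, and let $\vA,\vb$ be as in \eqref{eq:qr}. Then problem \eqref{eq:problem}, with the exact regret \eqref{eq:regret}, is equivalent to the following SDP problem in $\vx\in\C^n$, Hermitian matrices $\vX,\vY$ of orders $n,n+1$, and real scalars $\gamma,\tau_1,\tau_2,\lambda,\nu$:
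\begin{gather}
\min\gamma\quad\mbox{subject to}\nn\\
2(\gamma-\delta_Y)\geq\tau_1+\tau_2+\tr(\vY)+\delta_H^2\left(\tr(\vX)+\lambda\right)-\nu,\qquad\lambda\geq0,\label{eq:sdpa}\\
\begin{bmatrix}\tau_1&(\vb-\vA\vx)^H\\ \vb-\vA\vx&\vY\end{bmatrix}\geq0,\qquad
\begin{bmatrix}\tau_2&\vx^H\\ \vx&\vX\end{bmatrix}\geq0,\label{eq:sdpb}\\
\vY+\vA(\vX+\lambda\vI)\vA^H\geq\nu\vI.\label{eq:sdpc}
\end{gather}
More precisely, for each fixed $\vx$ a smallest feasible $\gamma$ exists and equals
\begin{equation}\label{eq:lift}
\sqrt{W(\vx)}=\delta_Y+\max_{\vE\in\cD}\Phi(\vx,\vE).
\end{equation}
The SDP problem attains its minimum, its optimal vectors $\vx$ are exactly the minimizers of $W$, and the square of its value is the minimax regret.
\end{thm}

We prove Theorem \ref{thm1} in \ref{app:thm1}.

\begin{rmk}
The matrix inequalities above have orders $n+2$, $n+1$ and $n+1$, and there are $O(n^2)$ variables. The number of observations enters only through the factorization \eqref{eq:qr}, which costs $O(mn^2)$ operations. The program for the surrogate in \cite{Vanli} has one matrix inequality of order $mn+2m+1$ and $O(n)$ variables.
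\end{rmk}

We give four corollaries, which are proved in \ref{app:cor}. The first provides lower bounds that hold for every estimator, and hence certificates of optimality.

\begin{cor}\label{cor:dual}
In the setting of Theorem \ref{thm1},
\[
\min_{\vx}\sqrt{W(\vx)}=\delta_Y+\max\left\{\re\{\vu^H\vb\}:\ \vE\in\cD,\ \ \vE+\vu\vu^H\leq\vI,\ \ \vA^H(\vE+\vu\vu^H)\vA\leq\delta_H^2\vI\right\}.
\]
\end{cor}

The second describes the optimal estimate. Apart from degenerate cases, the classical robust LS estimate has the ridge form $(\vH^H\vH+\mu\vI)^{-1}\vH^H\vy$ \cite{Ghaoui97,Chandra98}. For the regret criterion it suffices to raise the degrees of the numerator and the denominator by one.

\begin{cor}\label{cor:filter}
In the setting of Theorem \ref{thm1}, the set of minimizers of $W$ does not depend on $\delta_Y$. For each minimizer $\hx$ there are complex polynomials $\chi\not\equiv0$ and $\pi$, of degrees at most two and one respectively, such that
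\[
\chi(\vH^H\vH)\,\hx=\pi(\vH^H\vH)\,\vH^H\vy.
\]
\end{cor}

The third concerns real data. We write $W_\RR$ and $W_\C$ for the worst-case regret over real and over complex perturbations.

\begin{cor}\label{cor:real}
If $\vH$ and $\vy$ are real, then $W_\RR(\vx)\leq W_\C(\vx)\leq2W_\RR(\vx)$ for all $\vx\in\RR^n$. With a real factorization \eqref{eq:qr}, the SDP problem of Theorem \ref{thm1} has a real optimal solution, and its vector $\hx$ satisfies $W_\RR(\hx)\leq2\min_{\vx\in\RR^n}W_\RR(\vx)$.
\end{cor}

Finally, although \cite[Theorem 1]{Vanli} is stated for the spectral norm, its proof bounds the Euclidean norm of the vectorized perturbation, that is, $\norm{\dH}_F$. We therefore also record the exact solution under this reading. It is a variant, with separate bounds on $\dH$ and $\dy$, of the single output case of the reformulation in \cite{Nietert}.

\begin{cor}\label{cor:frob}
Let $\F\in\{\RR,\C\}$ and replace the bound on $\dH$ in \eqref{eq:problem} by $\norm{\dH}_F\leq\delta_H$. The resulting problem is equivalent to the SDP problem over $\F$ obtained by replacing $\vX$ by $\lambda\vI$ in \eqref{eq:sdpb} and by $\vo$ in \eqref{eq:sdpa} and \eqref{eq:sdpc}.
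\end{cor}

\section{Exact Unstructured Robust Regularized Least Squares Estimation}\label{sec:reg}
For $\mu\geq0$, let $W_\mu(\vx)$ be the supremum, over admissible perturbations, of the regularized regret
\[
\|\ty-\tH\vx\|^2+\mu\norm{\vx}^2-\min_{\vw\in\F^n}\left\{\|\ty-\tH\vw\|^2+\mu\norm{\vw}^2\right\}.
\]
We show that $W_\mu$ can be minimized in polynomial time over either field. For $\mu=0$ and $\F=\RR$, this removes the factor two of Corollary \ref{cor:real}. The reason is that $\dH$ acts only on the two vectors $\vx$ and $\vw$, so the spectral norm bound reduces to a $2\times2$ matrix inequality. The reduction is a special case of Douglas's lemma \cite{Douglas}.

\begin{lem}\label{lem2}
Let $\vB\in\F^{n\times2}$ and $\vZ\in\F^{m\times2}$. There is a matrix $\dH$ with $\norm{\dH}\leq\delta_H$ and $\dH\vB=\vZ$ if and only if $\vZ^H\vZ\leq\delta_H^2\vB^H\vB$.
\end{lem}

\begin{proofof}{Lemma \ref{lem2}}
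Necessity follows from $\dH^H\dH\leq\delta_H^2\vI$. Conversely, the inequality implies $\ker\vB\subseteq\ker\vZ$. Hence $\dH\defi\vZ\vB^+$ satisfies $\dH\vB=\vZ$ and $\dH^H\dH\leq\delta_H^2(\vB\vB^+)^H\vB\vB^+\leq\delta_H^2\vI$.
\end{proofof}

We use two published algorithmic results.
\begin{itemize}
\item[(a)] For fixed $k$, one can decide in polynomial time whether $k$ equations of degree at most two with rational coefficients, in any number of variables, have a common real solution \cite[Theorem 1.2 and Corollary 1.6]{GP}.
\item[(b)] Let a convex function $f:\RR^d\to\RR$ be given by an oracle that evaluates it at rational points to any requested accuracy. Given rationals $L>1$ and $0<\varepsilon<1$, one can find in oracle-polynomial time a rational $\hx$ such that $f(\hx)\leq f(\vx)+\varepsilon$ whenever $\norm{\vx}\leq L-\varepsilon$. This is \cite[Theorem 4.3.13]{GLS} applied to a ball.
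\end{itemize}

\begin{thm}\label{thm2}
Let $\F\in\{\RR,\C\}$. Suppose that $\delta_H>0$, $\delta_Y\geq0$, $\mu\geq0$ and the real and imaginary parts of $\vH$ and $\vy$ are rational. For $0<\varepsilon<1$, a vector $\hx\in\F^n$ with
\[
W_\mu(\hx)\leq\min_{\vx\in\F^n}W_\mu(\vx)+\varepsilon
\]
can be computed in time polynomial in the bit length of the data and in $\log(1/\varepsilon)$.
\end{thm}

\begin{proofof}{Theorem \ref{thm2}}
Fix rational $\vx$ and $\gamma$. By Lemma \ref{lem2}, $W_\mu(\vx)>\gamma$ holds if and only if there exist $\vw\in\F^n$, $\vz_1,\vz_2,\dy\in\F^m$, $\vN\in\F^{2\times2}$ and $s_1,s_2,s_3\in\RR$ such that
\begin{gather*}
[\vz_1\;\;\vz_2]^H[\vz_1\;\;\vz_2]+\vN^H\vN=\delta_H^2[\vx\;\;\vw]^H[\vx\;\;\vw],\qquad
\norm{\dy}^2+s_1^2=\delta_Y^2,\qquad s_2s_3=1,\\
\norm{\vy+\dy-\vH\vx-\vz_1}^2+\mu\norm{\vx}^2-\norm{\vy+\dy-\vH\vw-\vz_2}^2-\mu\norm{\vw}^2=\gamma+s_2^2.
\end{gather*}
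These are at most seven real equations of degree at most two, so (a) decides the inequality. With $\rho\defi\norm{\vy}+\delta_Y$ we have
\[
0\leq W_\mu(\vx)\leq\left(\rho+(\norm{\vH}_F+\delta_H)\norm{\vx}\right)^2+\mu\norm{\vx}^2.
\]
Bisection on $\gamma$ therefore evaluates the convex function $W_\mu$ to any accuracy in polynomial time.

It remains to locate the minimizers. Clearly $W_\mu(\vo)\leq\rho^2$. Suppose $\delta_H\norm{\vx}>3\rho$. Take an admissible $\dH$ with $\norm{\dH\vx}=\delta_H\norm{\vx}$, with its sign chosen so that $\|\tH\vx\|\geq\delta_H\norm{\vx}$. Using $\dy=\vo$ and $\vw=\vo$ gives
\[
W_\mu(\vx)\geq\|\vy-\tH\vx\|^2-\norm{\vy}^2>3\rho^2\geq W_\mu(\vo).
\]
Hence the minimum is attained in the ball of radius $3\rho/\delta_H$. Now apply (b) with a rational $L>1+3\rho/\delta_H$ of polynomial bit length.
\end{proofof}

\begin{rmk}
Theorem \ref{thm2} is a complexity result. Unlike the program of Theorem \ref{thm1}, the algorithm behind it is not proposed for practical use.
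\end{rmk}

\section{Exact Structured Robust Least Squares Estimation}\label{sec:str}
In the structured model of \cite{Vanli}, known matrices $\vH_1,\dots,\vH_p$ determine the perturbation $\dH(\va)=\sum_{i=1}^p\alpha_i\vH_i$, where $\norm{\va}\leq\delta_\alpha$. The output may be perturbed in a similar way. The linearized version is again an SDP problem \cite[Theorem 3]{Vanli}. Here the linearization cannot be removed at polynomial cost unless ${\rm P}={\rm NP}$, even if the output is known exactly. Let
\[
W_{\rm str}(\vx)\defi\sup_{\va\in\F^p,\ \norm{\va}\leq1}\R(\vx;\dH(\va),\vo).
\]
As is customary for polynomial optimization over a ball, we use the theorem of Motzkin and Straus \cite{Motzkin}. It states that for a graph on $\{1,\dots,p\}$ with edge set $\mathcal L$ and clique number $\omega$, the maximum of $\sum_{\{i,j\}\in\mathcal L}t_it_j$ over $t_i\geq0$, $\sum_it_i=1$, equals $(1-1/\omega)/2$.

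\begin{thm}\label{thm3}
For $\F\in\{\RR,\C\}$, it is NP-hard to compute $\min_{\vx}W_{\rm str}(\vx)$ within an additive error of $1/(25p^2)$. This holds even if all data entries lie in $\{0,\pm1\}$ and $\vH+\dH(\va)$ has full column rank for every $\va$.
\end{thm}

\begin{proofof}{Theorem \ref{thm3}}
Given a graph as above, let $\vB(\va)$ be the $p\times|\mathcal L|$ matrix whose column for the edge $\{i,j\}$, $i<j$, has $\alpha_j$ in row $i$ and zeros elsewhere. Put $n=p+|\mathcal L|$, $m=n+1$ and
\[
\tH(\va)=\begin{bmatrix}\vI&-\vB(\va)\\ \vo&\vI\\ \va^T&\vo\end{bmatrix},\qquad
\vy=\begin{bmatrix}\vo\\ \vo\\ 1\end{bmatrix}.
\]
This matrix is affine in $\va$ with coefficients in $\{0,\pm1\}$, and its first $n$ rows form an invertible matrix.

We first show that $\vx=\vo$ is optimal. For signs $s_1,\dots,s_p\in\{\pm1\}$ let $\vS=\diag(s_i)$, $\vT=\diag(s_is_j)_{\{i,j\}\in\mathcal L}$ and $\vD=\diag(\vS,\vT)$. Then $\vB(\vS\va)=\vS\vB(\va)\vT$, and so
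\[
\tH(\vS\va)=\diag(\vD,1)\,\tH(\va)\,\vD.
\]
The unitary matrix $\diag(\vD,1)$ fixes $\vy$, whence $W_{\rm str}(\vD\vx)=W_{\rm str}(\vx)$. The average of $\vD$ over all choices of signs is zero, so convexity gives $W_{\rm str}(\vo)\leq W_{\rm str}(\vx)$.

The left null space of $\tH(\va)$ is spanned by the row vector $[-\va^T\;\;-\va^T\vB(\va)\;\;1]$, and $\va^T\vB(\va)$ has the entries $\alpha_i\alpha_j$, $\{i,j\}\in\mathcal L$. Consequently
\[
\R(\vo;\dH(\va),\vo)=1-\Big(1+\norm{\va}^2+\sum_{\{i,j\}\in\mathcal L}|\alpha_i|^2|\alpha_j|^2\Big)^{-1}.
\]
This is largest on the unit sphere, and the Motzkin--Straus theorem with $t_i=|\alpha_i|^2$ yields
\[
\min_{\vx}W_{\rm str}(\vx)=\frac{3\omega-1}{5\omega-1}.
\]
The values for $\omega$ and $\omega+1\leq p$ differ by $2/((5\omega-1)(5\omega+4))>2/(25p^2)$. An approximation within $1/(25p^2)$ thus determines the clique number, which is NP-hard to compute.
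\end{proofof}

\section{Examples}\label{sec:examples}
We compare the estimators on a family for which the relevant worst cases can be found in closed form. Let $\F=\C$, $\delta_Y=0$, $\delta_H=\delta$ and
\[
\vH=\vA=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad
\vy=\vb=\begin{bmatrix}\eta\\0\\1\end{bmatrix},\qquad0\leq\eta\leq1/\delta.
\]
The nominal LS estimate is $\vx_0=[\eta\;\;0]^T$. By \eqref{eq:lin}, $\R_{\rm lin}(\vx_0;\dH,\vo)=\norm{\dH\vx_0}^2\leq\delta^2\eta^2$. For any $\vx$, let $\xi=\re\{x_1\}$ and consider the two perturbations whose only nonzero entry is $\pm\delta$ in position $(3,1)$. One of them gives
\[
\R_{\rm lin}\geq\norm{\vx-\vx_0}^2+\delta^2\xi^2+2\delta|\eta-\xi|\geq\norm{\vx-\vx_0}^2+\delta^2\eta^2,
\]
where we used $\xi^2\geq\eta^2-2\eta|\eta-\xi|$ and $\delta\eta\leq1$. Hence, under either matrix norm, the surrogate problem has the unique solution $\vx_0$ and the value $\delta^2\eta^2$. By Lemma \ref{lem1}, the true worst-case regret of this solution is
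\[
W(\vx_0)=\left(\min\{\delta,1\}+\delta\eta\right)^2,
\]
since both roots in \eqref{eq:formula} are largest when the first two entries of $\ve$ are $0$ and $\min\{\delta,1\}$.

In the first example, $\eta=0$ and $\delta\leq1$. Then $W$ is even, so $\vx_0=\vo$ is optimal and the minimax regret is $\delta^2$. The value of the surrogate is zero. Thus no multiple of the surrogate value bounds the regret, however small $\delta$ is.

In the second example, $\eta=1/\delta$ and $\delta\geq1$. Then $W(\vx_0)=4$, while $W(\vo)\leq\norm{\vy}^2=1+\delta^{-2}$. For large $\delta$, the estimate of Theorem \ref{thm1} therefore reduces the worst-case regret of the surrogate solution by a factor of nearly four or more.

In the third example, $\eta=1$ and $\delta\leq\sqrt3/2$, so every admissible $\tH$ has full rank. Put $c=\sqrt{1-\delta^2}$, $t=2-1/c\geq0$ and $\theta=\sqrt{2c(1-c)}$. We claim that
\[
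\hx=[t\;\;0]^T\ \mbox{ is optimal, with }\ W(\hx)=4\theta^2=8c(1-c).
\]
For the upper bound, take $\vr=[1-t\;\;0\;\;1]^T$ and
\[
\tau_1=\theta/c,\qquad\tau_2=t\theta,\qquad\vY=\vr\vr^T/\tau_1,\qquad\vX=\diag(t/\theta,0),\qquad\lambda=\nu=t/\theta.
\]
Then \eqref{eq:sdpb} holds, the two sides of \eqref{eq:sdpc} differ by $\vv\vv^T/(c\theta)$ with $\vv=[c\;\;0\;\;1-c]^T$, and \eqref{eq:sdpa} holds with $\gamma=2\theta$. For the lower bound, take
\[
\vu=[\theta\;\;0\;\;\theta]^T,\qquad\vE=\vz\vz^T+\diag(0,\theta^2,0),\qquad\vz=[c-1\;\;0\;\;c]^T
\]
in Corollary \ref{cor:dual}. Here $\tr(\vE)=1$, $\tr(\vA^T\vE\vA)=\delta^2$ and $\vA^T(\vE+\vu\vu^T)\vA=\diag(\delta^2,\theta^2)\leq\delta^2\vI$. Moreover $\vI-\vE-\vu\vu^T=\vk\vk^T+\diag(0,1-\theta^2,0)\geq0$ with $\vk=[c\;\;0\;\;c-1]^T$. As $\vu^T\vb=2\theta$, the claim follows.

For instance, at $\delta=4/5$ the surrogate has the value $0.64$, its solution has a true worst-case regret of $2.56$, and the optimal estimate $[1/3\;\;0]^T$ achieves $1.92$. The same example separates the two matrix norms. Over the Frobenius ball, \eqref{eq:frob} below shows that $\vx_0$ has worst-case regret $\max_{0\leq s\leq\delta}(s+\sqrt{\delta^2-s^2})^2=2\delta^2$. Over the spectral norm ball, no estimate does better than $8c(1-c)=4\delta^2+O(\delta^4)$.

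\section{Conclusion}\label{sec:conc}
The minimax regret LS problem for complex data, with a spectral norm bound on the matrix perturbation and a separate bound on the output perturbation, has an exact SDP form whose size depends only on the number of unknowns. Neither a Taylor approximation nor a rank assumption is needed. The real and the regularized problems are solvable in polynomial time, while the value of the structured problem is NP-hard to compute. We leave open whether the real and the regularized spectral norm problems also have exact SDP forms.

\appendix
\section{Proof of Theorem 1}\label{app:thm1}
We need the following known rank reduction result; see \cite{Pataki} for the real case and \cite{Huang} for the complex case. We include its standard proof.

\begin{prop}\label{prop1}
Let $k=2$ if $\F=\C$ and $k=1$ if $\F=\RR$. Let $\vF_0,\dots,\vF_k$ and $\vE\geq0$ be Hermitian matrices over $\F$ of the same order, with $\tr(\vE)=1$. Then there is a unit vector $\ve$ over $\F$ such that
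\[
\ve^H\vF_0\ve\leq\tr(\vF_0\vE),\qquad\ve^H\vF_i\ve=\tr(\vF_i\vE),\quad i=1,\dots,k.
\]
\end{prop}

\begin{proofof}{Proposition \ref{prop1}}
The matrices $\vE'\geq0$ with $\tr(\vE')=1$ and $\tr(\vF_i\vE')=\tr(\vF_i\vE)$ for $1\leq i\leq k$ form a compact convex set containing $\vE$. The linear function $\tr(\vF_0\vE')$ attains its minimum on this set at an extreme point $\vB\vB^H$, where $\vB$ has $d$ linearly independent columns. Suppose $d\geq2$. The real dimension of the space of Hermitian $d\times d$ matrices is then at least $k+2$. So there is a Hermitian $\vS\neq\vo$ with $\tr(\vB\vS\vB^H)=0$ and $\tr(\vF_i\vB\vS\vB^H)=0$ for $1\leq i\leq k$. For small $s>0$, both matrices $\vB(\vI\pm s\vS)\vB^H$ belong to the set, which contradicts extremality. Hence $d=1$, and we take $\ve=\vB$.
\end{proofof}

Fix $\vx$, and regard $f_1$ and $f_2$ in \eqref{eq:f} as affine functions of $\vE$.

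\medskip\noindent{\em Step 1: the identity \eqref{eq:lift}.}
If $\ve\in\cE$, then $\ve\ve^H\in\cD$, and $\Phi(\vx,\ve\ve^H)$ is the expression maximized in \eqref{eq:formula}. Conversely, given $\vE\in\cD$, apply Proposition \ref{prop1} with
\[
\vF_0=\vA\vx\vx^H\vA^H,\qquad\vF_1=\vA\vA^H,\qquad\vF_2=\vr\vr^H.
\]
We obtain $\ve\in\cE$ with $f_1(\ve\ve^H)=f_1(\vE)$ and $f_2(\ve\ve^H)\geq f_2(\vE)$. The maxima over $\cE$ and $\cD$ therefore agree, and Lemma \ref{lem1} gives \eqref{eq:lift}. This is the only step that uses $\F=\C$.

\medskip\noindent{\em Step 2: every feasible $\gamma$ is at least $\sqrt{W(\vx)}$.}
The first inequality in \eqref{eq:sdpb} implies $\tau_1\geq0$, $\vY\geq0$ and $\vr\vr^H\leq\tau_1\vY$. For $\vE\in\cD$ we have $\vI-\vE\geq0$, so
\[
2\sqrt{f_1(\vE)}\leq2\sqrt{\tau_1\tr\left((\vI-\vE)\vY\right)}\leq\tau_1+\tr(\vY)-\tr(\vE\vY).
\]
In the same way, $2\sqrt{f_2(\vE)}\leq\tau_2+\delta_H^2\tr(\vX)-\tr(\vE\vA\vX\vA^H)$. From \eqref{eq:sdpc} and $\lambda\geq0$,
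\[
\tr\left(\vE(\vY+\vA\vX\vA^H)\right)\geq\nu-\lambda\tr(\vA^H\vE\vA)\geq\nu-\lambda\delta_H^2.
\]
Combining these three bounds with \eqref{eq:sdpa} gives $\Phi(\vx,\vE)\leq\gamma-\delta_Y$ for all $\vE\in\cD$.

\medskip\noindent{\em Step 3: the value $\gamma=\sqrt{W(\vx)}$ is feasible.}
For small $s>0$, the matrix $\vE_0\defi(1-s)\ve_0\ve_0^H+s\vI/(n+1)$ lies in $\cD$ and satisfies $\vE_0<\vI$ and $\tr(\vA^H\vE_0\vA)<\delta_H^2$. Thus $f_1(\vE_0)>0$ if $\vr\neq\vo$, and $f_2(\vE_0)>0$ if $\vx\neq\vo$.

Let $\vE_*$ be any maximizer of $\Phi(\vx,\cdot)$ on $\cD$, and set $\tau_i\defi\sqrt{f_i(\vE_*)}$. If $\vr\neq\vo$, then $\tau_1>0$. Indeed, otherwise
\[
\Phi\left(\vx,(1-t)\vE_*+t\vE_0\right)\geq\sqrt{tf_1(\vE_0)}+(1-t)\tau_2>\tau_2=\Phi(\vx,\vE_*)
\]
for small $t>0$. By the same argument, $\tau_2>0$ if $\vx\neq\vo$. Define
\[
\vY\defi\vr\vr^H/\tau_1,\qquad\vX\defi\vx\vx^H/\tau_2,\qquad\vK\defi\vY+\vA\vX\vA^H,
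\]
with $\vY\defi\vo$ if $\vr=\vo$ and $\vX\defi\vo$ if $\vx=\vo$. Then \eqref{eq:sdpb} holds.

Each $f_i$ is either identically zero or positive at $\vE_*$. Hence $\Phi(\vx,\cdot)$ is differentiable at $\vE_*$, with gradient $-\vK/2$. By first order optimality, $\vE_*$ minimizes $\tr(\vK\vE)$ over $\cD$. The constraint $\tr(\vA^H\vE\vA)\leq\delta_H^2$ is strict at $\vE_0$, so Lagrange duality for this one constraint provides $\lambda\geq0$ with
\begin{equation}\label{eq:lagrange}
\tr(\vK\vE_*)=\min_{\vE\geq0,\ \tr(\vE)=1}\tr\left((\vK+\lambda\vA\vA^H)\vE\right)-\lambda\delta_H^2=\nu-\lambda\delta_H^2,
\end{equation}
where $\nu$ is the smallest eigenvalue of $\vK+\lambda\vA\vA^H$. In particular \eqref{eq:sdpc} holds. By \eqref{eq:lagrange},
\[
\tr(\vY)+\delta_H^2(\tr(\vX)+\lambda)-\nu=\tr\left((\vI-\vE_*)\vY\right)+\tr\left((\delta_H^2\vI-\vA^H\vE_*\vA)\vX\right)=\tau_1+\tau_2.
\]
So \eqref{eq:sdpa} holds with $\gamma=\delta_Y+\tau_1+\tau_2$, which equals $\sqrt{W(\vx)}$ by Step 1.

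\medskip\noindent{\em Step 4: attainment.}
Taking $\ve=\ve_0$ in \eqref{eq:formula} gives $\sqrt{W(\vx)}\geq\delta_H\norm{\vx}$. The finite convex function $W$ is thus continuous and coercive, and has a minimizer. The remaining assertions follow from Steps 2 and 3.\hfill$\square$

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proofof}{Corollary \ref{cor:dual}}
For $\vN\geq0$ we have $\sqrt{\vr^H\vN\vr}=\max\{\re\{\vu^H\vr\}:\vu\vu^H\leq\vN\}$. Hence \eqref{eq:lift} reads
\[
\sqrt{W(\vx)}=\delta_Y+\max\re\left\{\vu^H(\vb-\vA\vx)+\vz^H\vx\right\},
\]
where the maximum is over $\vE\in\cD$, $\vu\vu^H\leq\vI-\vE$ and $\vz\vz^H\leq\delta_H^2\vI-\vA^H\vE\vA$. These triples $(\vE,\vu,\vz)$ form a compact convex set. By the minimax theorem \cite{Sion}, we may minimize over $\vx$ first. The infimum is $\re\{\vu^H\vb\}$ if $\vz=\vA^H\vu$, and $-\infty$ otherwise.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:filter}}
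The first assertion follows from \eqref{eq:formula}. Let $\vG\defi\vH^H\vH=\vA^H\vA$ and $\vr=\vb-\vA\hx$, so that $\vA^H\vr=\vH^H\vy-\vG\hx$. If $\hx=\vo$, take $\chi=1$ and $\pi=0$. If $\vr=\vo$, take $\chi(s)=s$ and $\pi=1$. Assume now that both vectors are nonzero.

Apply the minimax theorem to $\Phi$ on the product of a closed ball centered at $\hx$ and $\cD$. It gives $\vE_*$ such that $(\hx,\vE_*)$ is a saddle point. Construct $\tau_1,\tau_2>0$, $\vK$, $\lambda$ and $\nu$ from $\vE_*$ as in Step 3. Stationarity of $\Phi(\cdot,\vE_*)$ at $\hx$ reads
\begin{equation}\label{eq:stat}
\vA^H\vr/\tau_1-\delta_H^2\hx/\tau_2=\vA^H\vk,\qquad\vk\defi\vE_*(\vr/\tau_1-\vA\hx/\tau_2).
\end{equation}
By \eqref{eq:lagrange}, the positive semi-definite matrices $\vK+\lambda\vA\vA^H-\nu\vI$ and $\vE_*$ have a non-positive inner product, so their product is zero. Therefore
\[
(\lambda\vA\vA^H-\nu\vI)\vk=-\vK\vk=c_1\vr+c_2\vA\hx
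\]
for some scalars $c_1,c_2$. Multiplying by $\vA^H$ and substituting \eqref{eq:stat} gives $\chi(\vG)\hx=\pi(\vG)\vH^H\vy$ with
\[
\chi(s)=(\lambda s-\nu)\left(\frac{s}{\tau_1}+\frac{\delta_H^2}{\tau_2}\right)+(c_2-c_1)s,\qquad
\pi(s)=\frac{\lambda s-\nu}{\tau_1}-c_1.
\]
The quadratic and constant coefficients show that $\chi\not\equiv0$ unless $\lambda=\nu=0$. In that case $\tr(\vK\vE_*)=0$, so $\vE_*\vr=\vE_*\vA\hx=\vo$ and $\vk=\vo$. Then \eqref{eq:stat} itself has the required form, with $\chi(s)=s+\delta_H^2\tau_1/\tau_2$ and $\pi=1$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:real}}
Clearly $W_\RR\leq W_\C$. Take a real factorization \eqref{eq:qr} and a real $\vx$, and let $\vE$ attain the maximum in \eqref{eq:lift}. Its real part lies in $\cD$ and has the same values of $f_1$ and $f_2$, so we may assume that $\vE$ is real. Apply the real case of Proposition \ref{prop1} with $\vF_0=\vr\vr^T+\vA\vx\vx^T\vA^T$ and $\vF_1=\vA\vA^T$. We obtain a real $\ve\in\cE$ with
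\[
\Phi(\vx,\ve\ve^T)^2\geq f_1(\ve\ve^T)+f_2(\ve\ve^T)\geq f_1(\vE)+f_2(\vE)\geq\tfrac12\Phi(\vx,\vE)^2.
\]
Lemma \ref{lem1} over $\RR$ now gives $W_\C(\vx)\leq2W_\RR(\vx)$. Averaging an optimal solution of the SDP problem with its complex conjugate yields a real optimal solution. For its vector $\hx$ and any real $\vx$, we have $W_\RR(\hx)\leq W_\C(\hx)\leq W_\C(\vx)\leq2W_\RR(\vx)$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:frob}}
Let $W_F$ denote the worst-case regret under the Frobenius bound. We claim that
\begin{equation}\label{eq:frob}
\sqrt{W_F(\vx)}=\delta_Y+\max_{\ve\in\cE}\left\{\sqrt{\norm{\vr}^2-|\ve^H\vr|^2}+\norm{\vx}\sqrt{\delta_H^2-\|\vA^H\ve\|^2}\right\}.
\end{equation}
We use the notation of the proof of Lemma \ref{lem1}. The upper bound follows from \eqref{eq:triangle} and $\norm{\vP\dH}_F^2=\norm{\dH}_F^2-\|\vA^H\ve\|^2$. For the lower bound it again suffices to treat $\norm{\vg}<\delta_H$. Replace $t\vC\vM$ in \eqref{eq:worst} by a matrix $\vN$ in the Frobenius ball of radius $\beta\defi(\delta_H^2-\norm{\vg}^2)^{1/2}$, so that $\norm{\dH}_F\leq\delta_H$. The matrices $\vN$ for which $\vV^H\vA-\vN$ is invertible are dense in this ball, and for them the regret is $\|\vV^H\vr+\vN\vx+\delta_Y\vv\|^2$. The ball contains a matrix with $\vN\vx=\beta\norm{\vx}\vv$, which proves \eqref{eq:frob}.

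Now redefine $f_2(\vE)\defi\norm{\vx}^2(\delta_H^2-\tr(\vA^H\vE\vA))$ in \ref{app:thm1}. Step 1 needs only $\vF_0=\vr\vr^H$ and $\vF_1=\vA\vA^H$, and so holds over both fields. In Step 2, the modified constraint gives $\norm{\vx}^2\leq\tau_2\lambda$, hence $2\sqrt{f_2(\vE)}\leq\tau_2+\lambda\delta_H^2-\lambda\tr(\vA^H\vE\vA)$. Together with the bound on $f_1$ and $\vY+\lambda\vA\vA^H\geq\nu\vI$, this yields the same conclusion. In Step 3, take $\vK=\vY+\zeta\vA\vA^H$, where $\zeta=\norm{\vx}^2/\tau_2$, or $\zeta=0$ if $\vx=\vo$. If $\lambda'$ is the multiplier obtained in \eqref{eq:lagrange}, then $\lambda=\zeta+\lambda'$ and $\gamma=\delta_Y+\tau_1+\tau_2$ satisfy the modified constraints. Step 4 is unchanged.
\end{proofof}

\end{document}
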